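# Clone size distributions under clonal cross-talk: a variational approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of interacting T and B clones of Bartolucci, Mozeika and Annibale, and ask what clonal cross-talk does to the B clone size distribution. We answer rigorously when the number $K$ of signals received by each B clone is large. The answer depends on the parity of the number $L$ of B clones signalled by each T clone. For odd $L$, the limiting distribution has exactly two peaks at every noise level below the activation temperature. For even $L$, it has finitely many peaks, but their number grows without bound as the noise decreases, and they merge into a continuous law. For $L=2$ this law is uniform in the log-concentration, so cross-talk alone produces the power law $\mathcal P(c)\propto 1/c$. We also treat arbitrary T clone degree distributions and general idiotypic networks. The odd case rests on a sharp inequality: among i.i.d. symmetric variables of given variance, random signs maximise the mean absolute value of a sum with an odd number of terms.

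## 1. Introduction

B lymphocytes with the same receptor form a clone, which grows or shrinks according to the cytokine signals it receives from T clones. B clones also act on one another through idiotypic interactions [2]. Repertoire sequencing measures the outcome of this regulation, the distribution of clone sizes. It is found to be very broad, and is often described by a power law [3, 4].

Bartolucci, Mozeika and Annibale [1] studied an equilibrium model with both kinds of interaction. They computed the B clone size distribution for purely excitatory cytokines, and in the paramagnetic phase. In the latter it passes from one peak to two near an activation temperature $T_a$. When cytokines have both signs, a T clone cannot in general suit all the B clones that it signals. The line where this *cross-talk* sets in is computed in [1], but the clone size distribution beyond it is not. We ask whether the two-peak, all-or-none response survives cross-talk, and what replaces it if it does not.

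The closest earlier results concern networks without idiotypic interactions. At finite connectivity, overlap distributions in the cross-talk region have been obtained numerically within the replica symmetric and cavity approximations [5, 6]. At medium load, where T clone degrees are Poissonian, the self-consistency equations for the overlaps were studied in [7, 8]. Bartolucci and Annibale [8] found that solutions with equal amplitudes become unstable at low noise and give way to hierarchical ones. They traced the instability to the probability that a sum of random signs vanishes. The same mechanism destabilises the even mixture states of the Hopfield model [9].

These works describe fixed points and their local stability. A locally stable state need not be the equilibrium one: the odd mixtures of three or more Hopfield patterns are at best metastable. To our knowledge, the equilibrium distribution under cross-talk has not been identified. We determine it for large $K$, with no assumption of replica symmetry.

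* If all T clones have odd degree, the limiting distribution has exactly two peaks for every $T<T_a$.
* If a positive fraction of the links comes from T clones of even degree, the number of peaks is finite at each value of $T/T_a>0$ and diverges as $T/T_a\to0$.
* If all T clones have degree two, there are at least $T_a/T$ peaks, and their limit is the uniform distribution. The distribution of the signals received by B clones has this limit for any idiotypic network with bounded condition number.

Section 2 fixes the model and the limit. In section 3 we reduce the problem to a variational one, with the technical estimates deferred to two appendices. Sections 4 and 5 deal with odd and even degrees, and section 6 with general idiotypic networks.

## 2. The model

There are $N$ T clones with states $\sigma_i=\pm1$, and $P$ B clones with log-concentrations $b_\mu=\log(c_\mu/c_0)$. At noise level $T=1/\beta$ their joint distribution is [1]

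$$p(\boldsymbol\sigma,\mathbf b)\propto\exp\Big(-\tfrac12\mathbf b^T\mathbf A\mathbf b+\sqrt\beta\,\mathbf b^T\mathbf m(\boldsymbol\sigma)\Big),\qquad m_\mu(\boldsymbol\sigma)=\sum_i\xi_i^\mu\sigma_i .\tag{1}$$

The overlap $m_\mu$ is the signal received by clone $\mu$. B clones come in complementary pairs $\mu,\hat\mu$, and

$$A_{\mu\nu}=\delta_{\mu\nu}-k\,\delta_{\hat\mu\nu},\qquad 0\le k<1.\tag{2}$$

The B-T graph is drawn from the configuration model. T clone $i$ has $d_i$ links, with $\sum_id_i=KP$. The links are assigned to B clones uniformly at random, subject to each B clone receiving exactly $K$. Each link carries an independent unbiased sign, and $\xi_i^\mu$ is the sum of the signs of the links between $i$ and $\mu$. We write $\omega_d$ for the fraction of links that start from a T clone of degree $d$. The regular graphs of [1] have $\omega_L=1$.

The activation temperature of [1] is $T_a=K/(1-k)$. We use the rescaled variables

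$$\lambda=\frac{T_a}{T},\qquad \mathbf y=\frac{\mathbf b}{b_*},\qquad b_*=\frac{\sqrt\beta K}{1-k},\qquad \mathbf u=\frac{\mathbf m}{K},\qquad \mathbf M=\frac{\mathbf A}{1-k},$$

and the scalar product $(\mathbf y,\mathbf z)=P^{-1}\sum_\mu y_\mu z_\mu$, with norm $\|\cdot\|$. Then (1) becomes

$$p(\boldsymbol\sigma,\mathbf y)\propto\exp\Big(\lambda KP\big[(\mathbf y,\mathbf u)-\tfrac12(\mathbf y,\mathbf M\mathbf y)\big]\Big).\tag{3}$$

The eigenvalues of $\mathbf M$ lie in $[1,\kappa]$, where $\kappa=(1+k)/(1-k)$.

Our observable is the symmetrised empirical distribution

$$\rho_{\mathbf y}=\frac1P\sum_\mu\tau_{y_\mu},\qquad \tau_x=\tfrac12(\delta_x+\delta_{-x}).$$

Since (1) is invariant under a global change of sign, the clone size distribution $p(b)$ of [1] is the thermal average of $\rho_{\mathbf y}$, dilated by $b_*$. In the same way, $\rho_{\mathbf u}$ gives the overlap distribution. The brackets $\langle\cdot\rangle$ and the words "in probability" refer to the disorder and the thermal noise together.

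By the *large connectivity limit* we mean any sequence of systems with $k$ fixed, along which $K\to\infty$, $P\to\infty$, $\lambda$ converges in $(0,\infty]$ and $(\omega_d)$ converges in $\ell^1$. We use the same letters for the limiting parameters. No relation between $K$ and $P$ is required, so the thermodynamic limit may be taken first. A fixed noise level $T$ corresponds to $\lambda=\infty$.

## 3. Variational representation

Let $\psi_\lambda(s)=\lambda^{-1}\log\cosh(\lambda s)$ and $\psi_\infty(s)=|s|$. These functions are even, convex and 1-Lipschitz, and vanish at zero. The derivative of $\psi_\lambda(s)$ with respect to $1/\lambda$ is $\log\cosh z-z\tanh z\in[-\log2,0]$, where $z=\lambda s$. Hence

$$0\le\psi_{\lambda'}-\psi_\lambda\le(1/\lambda-1/\lambda')\log2\qquad(\lambda\le\lambda'\le\infty).\tag{4}$$

Given a symmetric probability distribution $\rho$ of finite variance, let $Y,Y_1,Y_2,\dots$ be independent with law $\rho$, and put $S_d=Y_1+\dots+Y_d$. Define

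$$\Psi(\rho)=\sum_{d\ge1}\frac{\omega_d}{d}\,\mathbb E\,\psi_\lambda(S_d),\qquad F(\rho)=\Psi(\rho)-\tfrac12\mathbb EY^2,\tag{5}$$

and let $\mathcal M$ be the set of maximisers of $F$. If $W$ denotes the Wasserstein-1 distance, then

$$|\Psi(\rho)-\Psi(\rho')|\le W(\rho,\rho'),\qquad W(\rho_{\mathbf y},\rho_{\mathbf z})\le\|\mathbf y-\mathbf z\|.\tag{6}$$

For a finite system, with its own values of $\lambda$ and $\omega_d$, we also set

$$G(\mathbf y)=\Psi(\rho_{\mathbf y})-\tfrac12(\mathbf y,\mathbf M\mathbf y),\qquad\mathcal D(\mathbf y)=\max G-G(\mathbf y).$$

It is a familiar fact that mean-field free energies become exact at large degree (see e.g. [10]). We need the following version, proved in appendices A and B, which remains accurate as $T\to0$.

**Proposition 1.** *For every finite system, and every symmetric $\mathbf M$ with spectrum in $[1,\kappa]$,*

$$\langle\mathcal D(\mathbf y)\rangle\le\frac{10}{\sqrt K}+\frac{2}{\sqrt{\lambda K}}+\frac{\log(K+1)+\frac12}{\lambda K},\qquad\langle\|\mathbf u-\mathbf M\mathbf y\|^2\rangle\le\frac{\kappa}{\lambda K}.\tag{7}$$

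*The matrix $\mathbf M$ may depend on the disorder. For $\lambda\ge1$ the first bound is at most $14/\sqrt K$.*

### 3.1. Distribution of clone sizes

**Theorem 1.** *For the interactions (2), in the large connectivity limit, $\mathcal M$ is not empty and*

$$\inf_{\rho\in\mathcal M}W(\rho_{\mathbf y},\rho)\to0,\qquad\|\mathbf u-\mathbf y\|\to0,\qquad\frac kP\sum_\mu(y_\mu-y_{\hat\mu})^2\to0$$

*in probability. In particular, if $\mathcal M=\{\rho\}$, the rescaled clone size and overlap distributions both converge weakly to $\rho$, in probability.*

*Proof.* Write $F_N$ for (5) with the parameters of the finite system, and $v=\mathbb EY^2$. Both $F$ and $F_N$ are at most $\sqrt v-v/2$, so they are below $-1$ outside the set $\mathcal K=\{\rho:v\le8\}$. This set is compact for $W$. On it, $F$ is upper semicontinuous by (6) and Fatou's lemma. Moreover $F_N\to F$ uniformly on $\mathcal K$, by (4) and the bound $\mathbb E\psi_\lambda(S_d)\le d\sqrt v$. Thus $\mathcal M$ is not empty, and every maximising sequence for $F$ approaches $\mathcal M$.

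Now

$$G(\mathbf y)=F_N(\rho_{\mathbf y})-\tfrac12\big(\mathbf y,(\mathbf M-\mathbf I)\mathbf y\big),\tag{8}$$

where the quadratic form is non-negative. Take $\rho\in\mathcal M$, and give both members of the $j$-th complementary pair the value $Y_j$. This test vector satisfies $\mathbf M\mathbf y=\mathbf y$, so the law of large numbers gives $\liminf\max G\ge\max F$.

By Proposition 1, $\mathcal D(\mathbf y)\to0$ in probability. It follows from (8) that $F(\rho_{\mathbf y})\to\max F$, which proves the first claim. It also follows that

$$\big(\mathbf y,(\mathbf M-\mathbf I)\mathbf y\big)=\frac{k}{2(1-k)P}\sum_\mu(y_\mu-y_{\hat\mu})^2\to0,$$

which is the third. The second follows from (7) and $\|(\mathbf M-\mathbf I)\mathbf y\|^2\le(\kappa-1)(\mathbf y,(\mathbf M-\mathbf I)\mathbf y)$. ∎

Idiotypic interactions therefore lock complementary clones to the same size. They affect the shape of the distribution only through the ratio $T_a/T$.

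### 3.2. Position of the peaks

Fix $\rho\in\mathcal M$. Let $Z$ be distributed as $S_{d-1}$ with probability $\omega_d$; this is the interference that a T clone passes on from its other B clones. Set

$$V(x)=\mathbb E\big[\psi_\lambda(x+Z)-\psi_\lambda(Z)\big]-\tfrac12x^2 .$$

The derivative of $F((1-\epsilon)\rho+\epsilon\tau_x)$ at $\epsilon=0$ is $V(x)-\int V\,d\rho$. We may differentiate term by term because the difference quotients of $d^{-1}\mathbb E\psi_\lambda(S_d)$ are bounded by $W(\rho,\tau_x)$. This derivative cannot be positive, and $V$ is continuous. Hence *every point of the support of $\rho$ is a global maximum of $V$*. For $\lambda<\infty$, each such point obeys

$$x=\mathbb E\tanh\lambda(x+Z),\qquad\lambda\,\mathbb E\,\mathrm{sech}^2\lambda(x+Z)\le1.\tag{9}$$

For Poissonian degrees these are fixed point and stability conditions of the type studied in [8].

For $\lambda\le1$, the inequality $\psi_\lambda(s)<\lambda s^2/2$ for $s\ne0$ gives $\mathcal M=\{\delta_0\}$. For $\lambda>1$ we have $F(\tau_x)/x^2\to(\lambda-1)/2>0$ as $x\to0$, so $\delta_0\notin\mathcal M$. Activation thus occurs exactly at $T_a$.

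Below $T_a$, the paramagnetic solution of [1] has peaks at $\pm x_0$ for large $K$, where $x_0=\tanh\lambda x_0>0$. For $a>0$ and $z\neq0$,

$$\tfrac12\big[\tanh(a+z)+\tanh(a-z)\big]=\frac{\sinh2a}{\cosh2a+\cosh2z}<\tanh a.$$

If $\omega_1<1$ and $1<\lambda<\infty$, equation (9) therefore confines the support of $\rho$ to $(-x_0,x_0)$. At large connectivity, cross-talk modifies the distribution as soon as clones are activated.

## 4. Odd degrees

For odd degrees $F$ is not concave in general, so (9) does not identify the maximiser. We find it by a global inequality.

### 4.1. An extremal property of random signs

Consider the finite functions of the form

$$\psi(s)=\int_0^\infty\frac{s^2}{a^2+s^2}\,\nu(da),\tag{10}$$

where $\nu$ is a non-zero positive measure on $(0,\infty)$. Taking $\nu(da)\propto a^{p-1}da$ gives $|s|^p$ for $0<p<2$. Taking $\nu(da)=2\,da/a$ on $(a_0,\infty)$ gives $\log(1+s^2/a_0^2)$. The product formula

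$$\cosh\lambda s=\prod_{j\ge1}\Big(1+\frac{\lambda^2s^2}{(j-\frac12)^2\pi^2}\Big)$$

then shows that every $\psi_\lambda$ has the form (10). We write $R_d$ for a sum of $d$ independent unbiased signs.

**Theorem 2.** *Let $d$ be odd, and let $Y_1,\dots,Y_d$ be i.i.d. and symmetric, with $\mathbb EY_1^2=x^2$ and $x>0$. For every $\psi$ of the form (10),*

$$\mathbb E\,\psi(Y_1+\dots+Y_d)\le\mathbb E\,\psi(xR_d),$$

*with equality only if $|Y_1|=x$ almost surely. In particular,*

$$\mathbb E|Y_1+\dots+Y_d|\le\frac{d}{2^{d-1}}\binom{d-1}{(d-1)/2}\sqrt{\mathbb EY_1^2}.\tag{11}$$

Sharp lower bounds on mean absolute values of i.i.d. sums are given in [11], and the sharp upper bound for two terms is due to Plackett [12]. We do not know an earlier source for (11). The proof uses two known ingredients, which we derive for completeness. One is the cosine lower bound on characteristic functions. The other is the Beurling–Selberg minorant of the Poisson kernel [13, 14]. The point is that the spectrum of this minorant is exactly the interval on which the cosine bound holds.

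*Proof.* The class (10) is closed under dilations, so we take $x=1$. Suppose that $|Y_1|$ is not almost surely 1, and let $\varphi(t)=\mathbb E\cos tY_1$. We first show that

$$\varphi(t)>\cos t\qquad(0<t<\pi).\tag{12}$$

Consider $f(s)=\cos s+s^2\sin t/(2t)$ for $s\ge0$. Its derivative is $s(\sin t/t-\sin s/s)$, so $f$ strictly decreases on $[0,t]$ and strictly increases on $[t,\pi]$. For $s>\pi$ we have $f(s)>f(\pi)$, since $\cos s\ge-1$. Thus $t$ is the only global minimum of $f$. The inequality $\mathbb Ef(t|Y_1|)>f(t)$ is precisely (12).

Next, direct integration gives

$$\int_0^\pi\sinh\big(a(\pi-t)\big)\cos ts\,dt=\frac{a(\cosh\pi a-\cos\pi s)}{a^2+s^2},$$

which we rearrange as

$$\frac{1+\cosh\pi a}{a^2+s^2}=\frac1a\int_0^\pi\sinh\big(a(\pi-t)\big)\cos ts\,dt+\frac{1+\cos\pi s}{a^2+s^2}.\tag{13}$$

The last term is non-negative and vanishes at odd integers. We now use twice that $d$ is odd. First, $R_d$ takes only odd values. Second, (12) implies $\varphi(t)^d>\cos^dt$ on all of $(0,\pi)$, including where the cosine is negative. Averaging (13), we obtain

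$$\mathbb E\,\frac{1+\cosh\pi a}{a^2+S_d^2}\ge\frac1a\int_0^\pi\sinh\big(a(\pi-t)\big)\varphi(t)^d\,dt>\frac1a\int_0^\pi\sinh\big(a(\pi-t)\big)\cos^dt\,dt=\mathbb E\,\frac{1+\cosh\pi a}{a^2+R_d^2}.$$

Since $s^2/(a^2+s^2)=1-a^2/(a^2+s^2)$, integration against $\nu$ gives $\mathbb E\psi(S_d)<\mathbb E\psi(R_d)$. Finally, (11) follows from $\mathbb E|R_d|=d\,\mathbb E\,\mathrm{sgn}(1+R_{d-1})=d\,\mathbb P(R_{d-1}=0)$. ∎

### 4.2. All-or-none activation

**Theorem 3.** *Suppose that $\omega_d=0$ for all even $d$, and let $1<\lambda\le\infty$. Then $\mathcal M=\{\tau_x\}$. For finite $\lambda$, the amplitude $x$ is the unique positive solution of*

$$x=\sum_d\omega_d\,\mathbb E\tanh\big(\lambda x(1+R_{d-1})\big).\tag{14}$$

*For $\lambda=\infty$ it is $x=\sum_d\omega_d\,2^{1-d}\binom{d-1}{(d-1)/2}$.*

*Proof.* By Theorem 2, $\tau_x$ is the only maximiser of $F$ among distributions of variance $x^2$. For $r\ne0$ the function $v\mapsto vr^2/(a^2+vr^2)$ is strictly concave, so by (10) $F(\tau_x)$ is strictly concave in $x^2$. By section 3.2, its maximum is attained at some $x>0$, which is therefore its only positive stationary point. Differentiating gives the stated equations. ∎

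For odd degrees, cross-talk weakens the response without changing its shape. At low noise almost every B clone receives the same fraction of the maximal signal, namely $1/2$ for $L=3$ and $3/8$ for $L=5$.

## 5. Even degrees

A T clone of even degree can be left undecided by equally strong B clones. As in [8, 9], the system gains by breaking such ties. We show that this excludes any bounded number of peaks at low noise.

### 5.1. Cascade of peaks

**Theorem 4.** *Suppose that $\omega_d>0$ for some even $d$, and let $\rho\in\mathcal M$.*

*(i) If $\lambda<\infty$, then $\rho$ is supported on a finite number $n$ of points, and $n\ge(\lambda\omega_d)^{2/d}$.*

*(ii) If $\lambda=\infty$, then $\rho$ has no atoms.*

*(iii) The maximiser is unique if $\sum_j\omega_jz^{j-1}$ is strictly increasing on $[-1,1]$. This holds if all degrees are even, and for Poissonian degrees.*

*Proof.* (i) Finiteness follows from analyticity, as in Smith's theorem on amplitude-constrained channels [15]. The function $\tanh\lambda z$ is bounded and holomorphic on the strip $|\mathrm{Im}\,z|<\pi/(4\lambda)$. Hence $V'(x)=\mathbb E\tanh\lambda(x+Z)-x$ is real analytic. Its real zeros lie in $[-1,1]$, so there are finitely many, and they include the support of $\rho$.

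Let $w_1,\dots,w_n$ be the weights of the support points. By symmetry, $\mathbb P(Y_1+Y_2=0)=\sum_jw_j^2\ge1/n$. Averaging the inequality in (9) over $\rho$, and grouping the terms of $S_d$ in pairs, we get

$$1\ge\lambda\omega_d\,\mathbb E\,\mathrm{sech}^2\lambda S_d\ge\lambda\omega_d\,\mathbb P(S_d=0)\ge\lambda\omega_d\,n^{-d/2}.$$

(ii) Suppose that $\rho$ has an atom of weight $w$ at $x$, and hence also at $-x$. Since $d-1$ is odd, $\mathbb P(Z=-x)\ge\omega_dw^{d-1}$. Convexity of the absolute value gives

$$V(x+h)+V(x-h)-2V(x)\ge2h\,\omega_dw^{d-1}-h^2 .$$

This is positive for small $h>0$, contradicting the fact that $x$ maximises $V$.

(iii) We have $s^2/(a^2+s^2)=\int_0^\infty(1-\cos ts)\,ae^{-at}dt$. By (10), $\psi_\lambda(s)=\int_0^\infty(1-\cos ts)\chi(t)\,dt$ for some $\chi>0$. If $\varphi$ is the (real) characteristic function of $\rho$, then

$$\Psi(\rho)=\int_0^\infty\big[g(1)-g(\varphi(t))\big]\chi(t)\,dt,\qquad g(z)=\sum_j\frac{\omega_j}{j}z^j .$$

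The hypothesis says that $g$ is strictly convex. Both $\varphi$ and $\mathbb EY^2$ are linear in $\rho$, so $F$ is strictly concave. For Poissonian degrees with mean $\gamma$ we have $g'(z)=e^{\gamma(z-1)}$, which is increasing. ∎

On a regular graph with even $L$, the number of peaks is therefore a finite function $n(\lambda)\ge\lambda^{2/L}$. It must change infinitely many times as the noise is lowered.

The cascade starts from two peaks. Indeed $x_0\to0$ as $\lambda\downarrow1$, while $|Z|\le(L-1)x_0$ and $\tanh'''(0)<0$. For $\lambda$ close to 1 we thus have $V''''<0$ on $[-x_0,x_0]$. Since $V$ is even, $V'$ is strictly concave on $[0,x_0]$. It therefore has only one positive zero there, and is positive between the origin and that zero. The origin is not a maximum of $V$, so $n=2$.

The peaks are present in large finite systems. Around each atom of a unique maximiser, place three short consecutive intervals of equal length, with the atom at the centre of the middle one. By Theorem 1, with probability tending to one, the middle interval has more weight than either neighbour. Since $p(b)$ is continuous, it has at least $n(\lambda)$ local maxima.

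### 5.2. Scale-free clone sizes

For $L=2$ there are at least $T_a/T$ peaks, and the end point of the cascade is explicit.

**Corollary 1.** *For $L=2$ and $\lambda=\infty$, the maximiser is the uniform distribution $\mathcal U$ on $[-1,1]$.*

*Proof.* By Theorem 4(ii), the distribution function $C$ of $\rho$ is continuous. Thus $V'(x)=2C(x)-1-x$, which vanishes on the support. So $Y=2C(Y)-1$ almost surely, and $C(Y)$ is uniform on $[0,1]$. ∎

As a variational statement, this is the equality case of Plackett's bound [12]. Theorem 1 turns it into a prediction for the immune network. Fix any noise level $T$ and let $K,P\to\infty$. For $c_0e^{-b_*}\le c_1<c_2\le c_0e^{b_*}$, the clone size distribution satisfies

$$\int_{c_1}^{c_2}\mathcal P(c)\,dc=\frac{\log(c_2/c_1)}{2b_*}+o(1),\qquad b_*=\frac{\sqrt\beta K}{1-k},$$

in probability and uniformly in $c_1,c_2$. In this integrated sense, $\mathcal P(c)\propto1/c$. The exponent does not depend on $T$ or $k$, and idiotypic interactions widen the range of the power law. The law appears although all B clones have the same number of links and no antigen is present. It is broader than Zipf's law, which corresponds to a density $1/c^2$.

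## 6. General idiotypic networks

We now ask whether other B-B interactions can change this picture. Let $\mathbf A$ be any symmetric positive definite matrix, with smallest eigenvalue $1-k$ and condition number at most a constant $\kappa$. It may contain inhibitory links, and may even be chosen as a function of the cytokine patterns. We define $\lambda$, $\mathbf y$ and $\mathbf M$ as before.

**Theorem 5.** *(i) Suppose that all degrees are odd, and that the lowest eigenspace of $\mathbf A$ contains a vector with entries $\pm1$. In the large connectivity limit with $\lambda>1$, both $\rho_{\mathbf y}$ and $\rho_{\mathbf u}$ converge in probability to the distribution $\tau_x$ of Theorem 3.*

*(ii) Suppose that $\omega_d>0$ for some even $d$. In the large connectivity limit with $\lambda=\infty$, for every $\ell>0$,*

$$\sup_a\rho_{\mathbf y}\big([a,a+\ell]\big)\le\big(\kappa d^2\ell/\omega_d\big)^{1/d}+o(1)\quad\text{in probability.}$$

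*(iii) In every finite system with $L=2$ and $\lambda\ge1$,*

$$\big\langle W(\rho_{\mathbf u},\mathcal U)\big\rangle\le\sqrt\kappa\,\big(12K^{-1/4}+3\lambda^{-1/2}\big)+1/P.$$

Part (i) covers $\mathbf A=\mathbf I-\mathbf J$ whenever $\mathbf J$ is symmetric, with non-negative entries and all row sums equal to $k$. An example is the network of nearly complementary receptors suggested in [1]. Part (ii) says that, once even degrees are present, no such matrix $\mathbf A$ can restore sharp peaks at low noise.

*Proof.* (i) Let $\boldsymbol\eta$ be the given eigenvector. The test vector $x\boldsymbol\eta$ is fixed by $\mathbf M$, and its symmetrised empirical distribution is $\tau_x$. With this test vector, the proof of the first two claims of Theorem 1 applies unchanged.

(ii) Let $G_\infty$ and $\mathcal D_\infty$ be defined with $|s|$ in place of $\psi_\lambda(s)$. By (4),

$$\mathcal D_\infty\le\mathcal D+\lambda^{-1}\log2.\tag{15}$$

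Perturb $\mathbf y$ to $\mathbf y+h\boldsymbol\eta$, where $h>0$ and the $\eta_\mu$ are now independent unbiased signs. On average, $\frac12(\mathbf y,\mathbf M\mathbf y)$ increases by at most $\kappa h^2/2$.

To estimate the change in $\Psi$, write $S_d=\sum_j\varepsilon_jy_{\mu_j}$, with independent signs $\varepsilon_j$ and uniform indices $\mu_j$. By Jensen's inequality, no term of $\Psi$ decreases on average over $\boldsymbol\eta$. Except with probability at most $d/P$, the index $\mu_1$ differs from the others. In that case we apply Jensen's inequality to all the signs other than $\eta_{\mu_1}$, and find that $|S_d|$ increases on average by at least $(h-|S_d|)_+$. The total gain in $G_\infty$ cannot exceed $\mathcal D_\infty(\mathbf y)$, so

$$\frac{\omega_d}{d}\Big[\mathbb E(h-|S_d|)_+-\frac{hd}{P}\Big]\le\frac{\kappa h^2}{2}+\mathcal D_\infty(\mathbf y).\tag{16}$$

Suppose that $[a,a+\ell]$ has weight $w$. Choosing half of the terms in this interval and half in its mirror image gives $\mathbb P(|S_d|\le d\ell/2)\ge w^d$. With $h=d\ell$, the expectation in (16) is thus at least $hw^d/2$. Since $\mathcal D_\infty\to0$ in probability by (7) and (15), we obtain $w^d\le\kappa d^2\ell/\omega_d+o(1)$.

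(iii) Define the signed rank of clone $\mu$ by $r_\mu=\int\mathrm{sgn}(y_\mu+x)\,\rho_{\mathbf y}(dx)$, with $\mathrm{sgn}\,0=0$. From $|s+t|\ge|s|+t\,\mathrm{sgn}\,s$ we get, for every $\mathbf z$,

$$G_\infty(\mathbf y+\mathbf z)\ge G_\infty(\mathbf y)+(\mathbf z,\mathbf r-\mathbf M\mathbf y)-\tfrac\kappa2\|\mathbf z\|^2 .$$

The choice $\mathbf z=(\mathbf r-\mathbf M\mathbf y)/\kappa$ gives $\|\mathbf r-\mathbf M\mathbf y\|\le\sqrt{2\kappa\mathcal D_\infty}$.

List the atoms of $\rho_{\mathbf y}$ in increasing order, with weights $w_j$. Their signed ranks are the midpoints of consecutive intervals of lengths $2w_j$ that tile $[-1,1]$. Hence

$$W(\rho_{\mathbf r},\mathcal U)\le\tfrac12\sum_jw_j^2=\tfrac12\,\mathbb P(S_2=0)\le\sqrt{2\kappa\mathcal D_\infty}+1/P,$$

where the last step is (16) with $d=2$, optimised over $h$. By (6) and the triangle inequality,

$$W(\rho_{\mathbf u},\mathcal U)\le\|\mathbf u-\mathbf M\mathbf y\|+2\sqrt{2\kappa\mathcal D_\infty}+1/P.$$

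Averaging, and using (7), (15) and Jensen's inequality, gives the claim. ∎

The proof of (iii) explains why the uniform law is universal. At low noise each T clone follows the B clone that is further from the reference concentration. The net signal received by a B clone is then equal to its signed rank. The idiotypic network can change the ranking, but not the distribution of the ranks.

## 7. Conclusions and outlooks

We have characterised the equilibrium B clone size distribution in the cross-talk region of the model of [1], at large connectivity. The all-or-none response persists at all noise levels below $T_a$ if and only if the limiting T clone degree distribution is concentrated on odd values. Otherwise the number of peaks diverges at low noise and the response becomes graded. A repertoire with mixed degrees belongs to the second class, so within this model a continuous spectrum of clone sizes is the generic result of cross-talk.

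The results concern unbiased cytokine signs and large $K$. The error bounds are not informative at the small degrees used in the figures of [1]. The variational problem also does not say which clones are expanded and which are contracted. By analogy with [16], we expect a spin glass problem to decide this at relative order $K^{-1/2}$.

For even $L\ge4$ we have shown that the low-noise distribution is unique and has no atoms, but we have no formula for it. If its support is an interval, then $V$ is constant there, so $S_{L-1}$ has constant density on the interior of that interval. The Fourier transform of the extremal function for point evaluation in the Paley–Wiener space $PW^L$ has the same convolution property [17, 18]. This suggests that the two coincide up to scale. We have not proved it.

## Appendix A. Uniform average over the disorder

Let $\boldsymbol\xi_i=(\xi_i^1,\dots,\xi_i^P)$, and define

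$$\Phi(\mathbf y)=\frac1{KP}\sum_i\psi_\lambda(\boldsymbol\xi_i^T\mathbf y),\qquad\Delta=\sup_{\|\mathbf y\|\le1}\big|\Phi(\mathbf y)-\Psi(\rho_{\mathbf y})\big|.$$

We prove that $\mathbb E\Delta\le5/\sqrt K$.

Suppose first that each link chooses its B clone independently and uniformly, and denote the corresponding function by $\Phi'$. The vectors $\boldsymbol\xi_i$ are then independent, and $\mathbb E\Phi'(\mathbf y)=\Psi(\rho_{\mathbf y})$. We use symmetrisation and the contraction principle [19, Lemma 6.3 and Theorem 4.12]. The latter states that, for a 1-Lipschitz function $\psi$ with $\psi(0)=0$, a bounded set $B\subset\mathbb R^N$ and independent unbiased signs $\varepsilon_i$,

$$\mathbb E\sup_{\mathbf t\in B}\Big|\sum_i\varepsilon_i\psi(t_i)\Big|\le2\,\mathbb E\sup_{\mathbf t\in B}\Big|\sum_i\varepsilon_it_i\Big|.$$

Symmetrisation costs a further factor of 2. The ball $\|\mathbf y\|\le1$ has Euclidean radius $\sqrt P$, and $\mathbb E\,\boldsymbol\xi_i^T\boldsymbol\xi_i=d_i$. Therefore

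$$\mathbb E\sup_{\|\mathbf y\|\le1}|\Phi'-\mathbb E\Phi'|\le\frac4{KP}\,\mathbb E\sup_{\|\mathbf y\|\le1}\Big|\sum_i\varepsilon_i\boldsymbol\xi_i^T\mathbf y\Big|\le\frac{4\sqrt P}{KP}\Big(\sum_id_i\Big)^{1/2}=\frac4{\sqrt K}.$$

We now correct the degrees. Let $q_\mu$ be the number of links that chose $\mu$. From each B clone with $q_\mu>K$, detach a uniformly chosen set of $q_\mu-K$ links. Reattach these uniformly to the vacant places of the other B clones, keeping their signs. The law of the resulting assignment is invariant under permutations of the links. These act transitively on assignments with all degrees equal to $K$, so we obtain the configuration model.

Moving a link from $\mu$ to $\nu$ changes $KP\,\Phi'$ by at most $|y_\mu|+|y_\nu|$. For $\|\mathbf y\|\le1$ it follows that

$$|\Phi(\mathbf y)-\Phi'(\mathbf y)|\le\frac1{KP}\sum_\mu|q_\mu-K|\,|y_\mu|\le\frac1K\Big(\frac1P\sum_\mu(q_\mu-K)^2\Big)^{1/2}.$$

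Each $q_\mu$ is binomial with mean $K$ and variance at most $K$. The right-hand side thus has mean at most $1/\sqrt K$, and $\mathbb E\Delta\le5/\sqrt K$.

## Appendix B. Thermal fluctuations

We complete the proof of Proposition 1. Fix the disorder and $\mathbf M$, and write $\langle\cdot\rangle_\xi$ for the thermal average. Completing the square in (3) gives

$$\mathbf y=\mathbf M^{-1}\mathbf u+\mathbf z,$$

where $\mathbf z$ is a centred Gaussian vector with covariance $(\lambda K\mathbf M)^{-1}$, independent of $\boldsymbol\sigma$. Since $|u_\mu|\le1$,

$$\|\mathbf M^{-1}\mathbf u\|\le1,\qquad\langle\|\mathbf z\|^2\rangle_\xi\le\frac1{\lambda K},\qquad\langle\|\mathbf M\mathbf z\|^2\rangle_\xi\le\frac\kappa{\lambda K}.\tag{B.1}$$

The last inequality is the second bound in (7).

Summing (3) over $\boldsymbol\sigma$ instead, we find that $\mathbf y$ has density $\mathcal Z^{-1}e^{\lambda KP\,H(\mathbf y)}$, where $H(\mathbf y)=\Phi(\mathbf y)-\frac12(\mathbf y,\mathbf M\mathbf y)$. Let $\mathbf y^\circ$ maximise $H$. Since $\Phi$ is convex and $\nabla H(\mathbf y^\circ)=0$, we have $H(\mathbf y^\circ+\mathbf w)\ge\max H-\frac12(\mathbf w,\mathbf M\mathbf w)$ for every $\mathbf w$. Hence

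$$\log\mathcal Z\ge\lambda KP\max H+\log\mathcal Z_0,\qquad\mathcal Z_0=\int e^{-\lambda KP(\mathbf w,\mathbf M\mathbf w)/2}\,d\mathbf w .$$

On the other hand, $\log\mathcal Z-\lambda KP\langle H\rangle_\xi$ is the differential entropy of $\mathbf y$. It is at most the differential entropy of $\mathbf z$ plus the Shannon entropy of $\mathbf u$. The former is $\log\mathcal Z_0+P/2$. The latter is at most $P\log(K+1)$, since each $u_\mu$ takes at most $K+1$ values. Thus

$$\langle H\rangle_\xi\ge\max H-\frac{\log(K+1)+\frac12}{\lambda K}.\tag{B.2}$$

It remains to replace $H$ by $G$. Let $\mathbf y^*$ maximise $G$. Comparing it with $(1-\epsilon)\mathbf y^*$, using (6) and letting $\epsilon\to0$, gives $(\mathbf y^*,\mathbf M\mathbf y^*)\le\|\mathbf y^*\|$. Hence $\|\mathbf y^*\|\le1$ and

$$\max H\ge\max G-\Delta .$$

Every B clone has $K$ links, so $\Phi$ is 1-Lipschitz for $\|\cdot\|$. By (6), so is $\mathbf y\mapsto\Psi(\rho_{\mathbf y})$. Since $\mathbf y-\mathbf z$ lies in the unit ball,

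$$G(\mathbf y)\ge H(\mathbf y)-\Delta-2\|\mathbf z\| .$$

Combining the last two inequalities with (B.1) and (B.2) yields

$$\langle\mathcal D\rangle_\xi\le2\Delta+\frac2{\sqrt{\lambda K}}+\frac{\log(K+1)+\frac12}{\lambda K}.$$

The right-hand side does not involve $\mathbf M$. Averaging it over the disorder, with the result of appendix A, proves (7). The last claim of Proposition 1 follows from $\log(K+1)+\frac12\le2\sqrt K$. ∎
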